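# The Minimax Regret of Multi-Armed Bandits with Experts That Walk on a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of the $K$-armed bandit problem against an oblivious adversary when the experts are all walks of bounded cost in an arbitrary weighted directed graph on the arms. After $T$ rounds the regret is of order $\min\{T,\sqrt{TV}\}$, where $V$ counts the arms in the largest sequence of independent bandit games that the walks can link together. Thus the lower bound construction of Seldin and Lugosi (2016), carried out along a tree, is tight for every graph and every budget. One forecaster attains the rate for all budgets. For walks with $P$ moves on a path the rate is $\sqrt{T(K+P)}$, whereas earlier bounds give $\sqrt{TKP}$.

## 1. Introduction

In the multi-armed bandit problem with expert advice (Auer et al., 2002), a forecaster repeatedly pulls one of $K$ arms and sees only the loss of that arm. Each of $N$ experts recommends an arm in every round, and the forecaster tries to do nearly as well as the best of them over $T$ rounds. An important source of experts is tracking (Herbster and Warmuth, 1998), where the experts are all sequences of arms that do not change too much. Arms often come with a geometry: they may be prices, doses, or items in a taxonomy. It is then natural to measure change by the distance that a sequence travels.

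EXP4 has regret $O(\sqrt{KT\ln N})$ (Auer et al., 2002), and Kale (2014) replaced $\ln N$ by $\ln(N/K)$. For sequences with $P$ switches these bounds give $\sqrt{KT(P+1)}$ up to logarithms, as does EXP3.S. Zhang (2026) recently obtained this rate against an oblivious adversary without knowing $P$. In all these results a geometric restriction on the switches can change only logarithmic factors, because the number of switches is still multiplied by $K$. Gains are known in some regimes for sequences that use few distinct arms (Zheng et al., 2019; Azizi et al., 2022). Bounds in terms of distance traveled are known for convex losses (Zinkevich, 2003; Zhao et al., 2021). Koren et al. (2017) treat general metrics on the arms, but they charge the movement of the forecaster and compare with a fixed arm.

For lower bounds, Seldin and Lugosi (2016) play $M$ independent bandit games in succession and supply an expert for every sequence of best arms. This forces regret $\Omega(\sqrt{KMT})$ with $K^M$ experts, and they conjectured that no set of that size is harder. Chase et al. (2025) matched Kale's bound with an adaptive adversary, which refutes the conjectured rate in that model by a logarithmic factor. For a *given* set of experts, the gap between linking and EXP4 can be polynomial. Experts that make $P$ moves along a path can link about $P/k$ games with $k$ arms each. This yields only $\sqrt{T(K+P)}$, against the upper bound $\sqrt{TKP}$.

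We show that linking gives the right answer, on the path and on every other weighted directed graph. No assumption connects the losses to the graph. The main work is the upper bound. We build a forecaster that tests arms against a baseline and spends its winnings on further tests near the arms that won. This recovers a fixed fraction of the baseline's regret, and a stack of such forecasters removes the rest.

Several ingredients are borrowed. Random tests at many time scales are used by Auer et al. (2019) and Wei and Luo (2021). The closest work is Zhang (2026), who challenges a reference learner on dyadic intervals, in separate rounds, with a prior concentrated on the reference and with implicit exploration (Kocák et al., 2014; Neu, 2015). We use the same devices within a block of rounds. The stacking is a form of online boosting (Beygelzimer et al., 2015). Our trees are analogues of those in list online classification (Moran et al., 2023). The search procedure of Section 4.2 and its analysis are, to our knowledge, new. They were suggested by self-exciting processes (Hawkes, 1971) and long-range percolation (Newman and Schulman, 1986).

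## 2. Problem Setting

Let $K,T\ge2$ and write $[K]=\{1,\dots,K\}$. The adversary is oblivious: it fixes all losses $x_t^a\in[0,1]$ in advance. In round $t$ the forecaster draws an arm $A_t$ and observes $x_t^{A_t}$. An expert is a sequence $e\in[K]^T$, and the regret against it is

$$R(e)=\mathbb E\Big[\sum_{t=1}^T x_t^{A_t}\Big]-\sum_{t=1}^T x_t^{e_t}.$$

A weighted directed graph is given by costs $c(a,a')\in[0,\infty]$ with $c(a,a)=0$. An infinite cost means that the edge is absent. Let $d(a,a')$ be the cost of a cheapest path from $a$ to $a'$. For a budget $P\in[0,\infty)$, the set of experts and the minimax regret are

$$\mathcal E(P)=\Big\{e:\sum_{t<T}c(e_t,e_{t+1})\le P\Big\},\qquad R^*(P)=\inf_A\ \sup_x\ \max_{e\in\mathcal E(P)}R(e).$$

The infimum is over randomized forecasters that know $c$ and $T$.

A *$k$-tree* is a complete rooted $k$-ary tree whose nodes are labeled by arms, with distinct labels on siblings. A branch with labels $a_0,\dots,a_M$ has cost $\sum_m d(a_{m-1},a_m)$. Let $M_k$ be the largest depth $M\le T$ of a $k$-tree all of whose branches cost at most $P$. Thus $M_k$ is the number of consecutive $k$-armed games that the budget can link. Define

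$$V(P)=K+\max_{2\le k\le K}kM_k .$$

The recursion in Section 4.5 computes $V(P)$ in polynomial time. Throughout, $C$ denotes a universal constant whose value may change from line to line.

## 3. Main Result

**Theorem 1** *For every weighted directed graph and every budget $P$,*

$$R^*(P)\ \ge\ C^{-1}\min\big\{T,\sqrt{T\,V(P)}\big\}.$$

*For every weighted directed graph there is a forecaster such that, for all losses, all budgets $P$, and all $e\in\mathcal E(P)$,*

$$R(e)\ \le\ \min\big\{T,\ C\ln^9(KT)\sqrt{T\,V(P)}\big\}.$$

For undirected graphs the answer depends only on how fast balls grow.

**Corollary 2** *Suppose that $c$ is symmetric and positive off the diagonal. Let $r_k$ be the least radius of a closed $d$-ball containing at least $k$ arms, and let $\gamma=\max_{2\le k\le K}k/r_k$. Up to a factor $C\ln^9(KT)$, the minimax regret equals*

$$\min\big\{T,\sqrt{T(K+\gamma P)}\big\}.$$

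With unit edge costs we obtain the following rates, up to logarithmic factors and the cap at $T$.

| Graph on the arms | Minimax regret |
|---|---|
| Path or cycle | $\sqrt{T(K+P)}$ |
| Grid of fixed dimension $D$ with equal sides | $\sqrt{T(K+PK^{1-1/D})}$ |
| Any graph of diameter $O(\ln K)$ | $\sqrt{TK(1+P)}$ |

The earlier upper bound is $\sqrt{TK(1+P)}$ in every row. On a path with $K=P=\sqrt T$ that bound is vacuous, while the true rate is $T^{3/4}$. On the complete graph with $P=M-1$ we have $V=KM$, which recovers the rate of Seldin and Lugosi (2016).

The upper bound follows from a result that involves no graph. Let $Q$ be a stochastic matrix on the arms. We view $1/Q(a,a')$ as the number of guesses needed to find $a'$ starting from $a$. A *segment* of $e$ is a maximal interval of rounds on which $e$ is constant. If the segments have arms $a_1,\dots,a_s$, put

$$G_Q(e)=\max_{1\le i_0<i_1<\dots<i_m\le s}\ \sum_{j=1}^m\frac1{Q(a_{i_{j-1}},a_{i_j})}.$$

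The maximum ranges over subsequences of all lengths, so $G_Q(e)\ge s-1$.

**Theorem 3** *For every stochastic matrix $Q$ there is a forecaster such that, for all losses and all $e\in[K]^T$,*

$$R(e)\le C\ln^{15/2}(KT)\sqrt{T\big(K+G_Q(e)\big)}.$$

## 4. Proof of the Main Result

Section 4.1 proves the lower bound. Sections 4.2–4.4 prove Theorem 3. Section 4.5 constructs $Q$ from the trees of the lower bound.

### 4.1 The lower bound

We use the following form of the bound of Auer et al. (2002, Theorem 5.1), and recall its proof.

**Lemma 4** *Let $a^*$ be uniform on a known set of $k\ge2$ arms, and let $\varepsilon=\frac18\min\{1,\sqrt{k/n}\}$. For $n$ rounds draw independent Bernoulli losses with mean $\frac12-\varepsilon$ for $a^*$ and mean $\frac12$ for every other arm. Every forecaster has expected regret at least $\frac1{32}\min\{n,\sqrt{kn}\}$ against $a^*$.*

**Proof.** Let $n_a$ be the expected number of pulls of $a$ when all means are $\frac12$. The relative entropy between Bernoulli$(\frac12)$ and Bernoulli$(\frac12-\varepsilon)$ is at most $4\varepsilon^2$. By the chain rule and Pinsker's inequality, the expected number of pulls of $a$ given $a^*=a$ is at most $n_a+n\varepsilon\sqrt{2n_a}$. The average over $a$ is at most $n/k+n\varepsilon\sqrt{2n/k}\le 3n/4$. Hence the regret is at least $\varepsilon n/4$. ■

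**Proof of the lower bound in Theorem 1.** We draw the losses and an expert $e\in\mathcal E(P)$ before the game, and bound the average regret against $e$. Losses that we do not specify are zero.

Constant experts and Lemma 4 give $\frac1{32}\min\{T,\sqrt{KT}\}$. This also settles the case $T<4$. It remains to prove the bound $C^{-1}\min\{T,\sqrt{kM_kT}\}$ when $T\ge4$ and $M_k\ge1$. Set

$$M=\min\{M_k,\lfloor T/4\rfloor\}\ge M_k/8,\qquad n=\lfloor T/(4M)\rfloor\ge T/(8M).$$

Take a $k$-tree of depth $M$ whose branches cost at most $P$. To each edge of the tree attach a cheapest simple path between its two labels. Each branch then becomes a walk of cost at most $P$.

Suppose that one of these walks has at least $T/32$ moves. In each of the first $\lceil T/32\rceil$ rounds, let $e$ either make the next move of that walk or stay, with equal probabilities. Apply Lemma 4 to each round, with these two arms and horizon one. The regret is at least $T/1024$, even if the past of $e$ is revealed.

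Otherwise, call an edge of the tree *long* if its path has more than $n$ moves, and *short* if not. Each branch has at most $T/(32n)\le M/4$ long edges. Call a node *good* if fewer than half of the edges to its children are long. Choose a branch uniformly at random. It leaves a node that is not good by a long edge with probability at least $\frac12$. So it visits at least $M/2$ good internal nodes in expectation.

Let $e$ follow this branch. When it leaves a good node by a short edge, allow exactly $n$ rounds for travel and waiting. Then keep $e$ at the new label for $n$ rounds, and play the game of Lemma 4 on the labels of the children reached by short edges. There are more than $k/2$ such labels, hence at least two. All other edges are traversed without waiting. The schedule takes at most $2Mn+T/32\le T$ rounds, after which $e$ stays in place.

At each node, reveal the past of the branch and whether the next edge is short. This can only help the forecaster. At a good node the edge is short with probability more than $\frac12$, and it is then uniform among the short edges. The regret is therefore at least

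$$\frac M2\cdot\frac12\cdot\frac1{32}\min\{n,\sqrt{kn/2}\}\ \ge\ C^{-1}\min\{T,\sqrt{kM_kT}\}.\qquad■$$

### 4.2 A search procedure

In Sections 4.2–4.4 we assume that $T$ is a power of two. This is arranged by appending rounds with zero losses in which $e$ does not move. Put $\Lambda=\log_2(2KT)$. A *dyadic interval* is a set $\{i2^j+1,\dots,(i+1)2^j\}$.

We first study a problem without noise. There are $H\le T$ *blocks*, where $H$ is a power of two, an integer capacity $B\ge1$, and a parameter $\kappa>0$. A fixed table declares some triples $(b,i,a)\in[H]\times[B]\times[K]$ *positive*. Later this will mean that arm $a$ beats a baseline in block $b$ when tested in slot $i$.

The procedure makes *requests* $(b,a)$. All blocks start *open*. The $i$-th request for block $b$, say $(b,a)$, *closes* the block if the block is still open and either $i=B$ or $(b,i,a)$ is positive.

> **Search**$(I,\rho)$, for a dyadic interval $I\subseteq[H]$ and rates $\rho\in[0,\infty)^K$.
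>
> For each $b\in I$ in increasing order, and for $a=1,\dots,K$:
>
> 1. Toss a fresh coin that shows heads with probability $1-\exp(-\rho(a))$. On heads, request $(b,a)$.
> 2. If this request closes $b$, split $\{b'\in I:b'>b\}$ into maximal dyadic intervals $I_1,I_2,\dots$, from left to right. For $i=1,2,\dots$ in turn, let $Y$ be the number of blocks closed since this toss, including $b$, and run **Search**$\big(I_i,\ \kappa YQ(a,\cdot)/|I_i|\big)$.

The initial call has $I=[H]$ and $\rho(a)=\sqrt{\kappa/(KH)}$ for all $a$. Each $I_i$ in step 2 is the right half of a dyadic interval whose left half contains $b$. The blocks counted by $Y$ lie in that left half. Let $W$ be the final number of closed blocks and $F$ the total number of requests.

The first part of the next lemma says that closed blocks pay for the requests. The second says that a sequence of positive entries that is easy to guess is mostly closed, whatever else the table contains.

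**Lemma 5** *(a) For every table, $\mathbb EF\le\sqrt{\kappa KH}+\kappa\Lambda\,\mathbb EW$.*

*(b) Let $U\subseteq[H]$ and let $(a_b)_{b\in U}$ be arms such that $(b,i,a_b)$ is positive for all $b\in U$ and $i\le B$. Suppose that $\sum_j1/Q(a_{b_{j-1}},a_{b_j})\le G<\infty$ for all $b_0<b_1<\cdots$ in $U$. Then*

$$\mathbb EW\ge|U|-5\Lambda^{3/2}\sqrt{H(K+G)/\kappa}-1/T.$$

**Proof of (a).** The heads probabilities of a call sum to at most $|I|\sum_a\rho(a)$. This is $\sqrt{\kappa KH}$ for the initial call and $\kappa Y$ for any other. It suffices to show that a closed block $b'$ is counted in the $Y$ of at most $\log_2H$ calls.

Such calls are issued by executions of step 2 that are in progress when $b'$ closes, including the one that this closing starts. These executions are nested. The later calls of an inner execution lie inside the interval that an outer execution is currently searching. The later calls of the outer execution lie outside it. So the calls counting $b'$ have pairwise disjoint intervals. Each is the right sibling of a dyadic interval containing $b'$, and there are at most $\log_2H$ such siblings.

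**Proof of (b).** Put $\theta=4\Lambda$. For a dyadic interval $J$ with $|J|\ge2$, let $r(J)$ be the maximum of $1/Q(a_b,a_{b'})$ over $b\in U$ in its left half and $b'\in U$ in its right half. Put $r(J)=0$ if there is no such pair. Define a measure $\mu$ on blocks by giving mass

$$\sqrt{\theta\,|J|\,r(J)/\kappa}$$

to the last block of the left half of $J$. Each block other than $H$ arises from exactly one $J$.

Among the intervals of a given length we have $\sum_Jr(J)\le G$, because the maximizing pairs concatenate to an increasing sequence in $U$. Cauchy–Schwarz at each length gives

$$\mu([H])\le\Lambda\sqrt{\theta HG/\kappa}.\tag{1}$$

Let $o(J)$ be the current number of open blocks of $U$ in a set $J$. This number never increases. In a call on $I$, say that the toss for $(b,a_b)$, with $b\in U$, is *promising* if, just before it, $b$ is open and

$$o([b,z])\ge\mu([b,z])\qquad\text{for all } b\le z<\max I.\tag{2}$$

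Let $X$ be the number of promising tosses of this call that precede its first promising heads, or all of them if there is none. Tosses of subcalls are not counted. If $U\cap I\neq\emptyset$, let $\underline\rho=\min_{b\in U\cap I}\rho(a_b)$.

Whether a toss is promising is decided before it is made. Hence, given the history at the start of the call, $\mathbb P(X\ge j)\le\exp(-j\underline\rho)$. There are at most $1+H\log_2H\le T^2$ calls. So, with probability at least $1-T^{-2}$,

$$X\underline\rho\le\theta\quad\text{in every call whose interval meets }U.\tag{3}$$

Assume (3). We prove by induction on $|I|$ that, when a call on $I$ returns,

$$o(I)\le\mu(I\setminus\{\max I\})+X.\tag{4}$$

Let $b^*$ be the block of the first promising heads of the call, if there is one.

*Blocks from $b^*$ on.* The request $(b^*,a_{b^*})$ closes $b^*$. Write the intervals of step 2 as $I_i=(z_{i-1},z_i]$, with $z_0=b^*$. We show successively that after the call on $I_i$,

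$$o(I_i)\le\mu([z_{i-1},z_i)).\tag{5}$$

This is trivial if $I_i$ misses $U$. Otherwise, (2) and the earlier cases of (5) show that this call is made with

$$Y\ge\mu([b^*,z_{i-1}])-\mu([b^*,z_{i-1}))=\mu(z_{i-1}).$$

Let $J$ be the dyadic parent of $I_i$. Its left half contains $b^*$ and ends at $z_{i-1}$. Thus the call on $I_i$ has

$$\underline\rho\ \ge\ \frac{\kappa\,\mu(z_{i-1})}{|J|\,r(J)}=\frac{\theta}{\mu(z_{i-1})}.$$

By (3), its value of $X$ is at most $\mu(z_{i-1})$. Now (4) for the shorter interval $I_i$ gives (5). Summing over $i$ yields $o([b^*,\max I])\le\mu([b^*,\max I))$.

*Blocks before $b^*$.* If $b^*$ does not exist, this part covers all of $I$. Consider the blocks of $U$ in this range that are still open when the call returns. At most $X$ of them had a promising toss. For each other block $b$, condition (2) failed at its toss for some $z<\max I$.

If $b^*$ exists, we may take $z<b^*$. Indeed, for $z\ge b^*$ the inequality $o([b^*,z])\ge\mu([b^*,z])$ held at the toss of $b^*$, hence also at the earlier toss of $b$. Subtracting it shows that (2) failed for $b^*-1$ as well.

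Take the leftmost such $b$ with its interval $[b,z]$, then the leftmost one not yet covered, and so on. These intervals are disjoint, and each contains fewer open blocks of $U$ than its $\mu$-mass. They avoid $\max I$ and lie before $b^*$. Together with the first part this proves (4). For $|I|=1$ there are no subcalls, so the argument also covers the base case.

In the initial call, (3) gives $X\le\theta\sqrt{KH/\kappa}$. By (1) and (4),

$$W\ge|U|-\big(2\Lambda^{3/2}\sqrt G+4\Lambda\sqrt K\big)\sqrt{H/\kappa}.$$

The failure of (3) costs at most $H/T^2\le1/T$ in expectation. ■

**Running the procedure online.** As written, Search visits blocks out of time order. However, the state of block $b$ is changed only by requests for $b$. Closing a block creates calls only on later blocks, and it affects $Y$ only for calls on later blocks. Consequently, cutting all loops off after block $b$ changes nothing on the blocks up to $b$.

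To keep the coins consistent under such cuts, generate each one from an independent uniform variable indexed by $(b,a)$ and by the chain of closing requests that led to its call. No index is used twice. The ordered list of requests for $b$ is then determined by these variables and by the table entries consulted in earlier blocks. Call the arms of its first $B$ requests, or of all of them if there are fewer, the *candidates* of block $b$. Repetitions are allowed. To run Search in time order, it is enough to learn after each block $b$ whether $(b,i,a_i)$ is positive for each candidate $a_i$.

### 4.3 Improving a baseline

A *layer* with parameter $w\in(0,1]$ is the following kind of algorithm. In round $t$ it is shown a baseline arm $A'_t$ and proposes an arm $A_t$. It then receives a bit $\xi_t$, and it sees $x_t^{A_t}$ only if $\xi_t=1$. We assume that

- the process $(A'_t,\xi_t)_{t\le T}$ is independent of the layer's internal randomness, and
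- $\mathbb P(\xi_t=1\mid A'_1,\dots,A'_t,\xi_1,\dots,\xi_{t-1})=w$.

**Lemma 6** *Let $L=64\Lambda^3$. There is a layer such that, for all losses and all $e$, the regret $R(e)$ of its proposals and the regret $R'(e)$ of the baseline satisfy*

$$R(e)\le\Big(1-\frac1L\Big)R'(e)+C\Lambda^3\sqrt{T\big(K+G_Q(e)\big)/w}.$$

**Proof.** Write $G=G_Q(e)$, which we may assume finite. The *gain* of arm $a$ in round $t$ is $g_t(a)=x_t^{A'_t}-x_t^a$. The expected total gain of the layer is $R'(e)-R(e)$.

*The layer.* A *scale* is a pair $(n,\Delta)$ of powers of two with $1\le\Delta\le n\le T$. There are at most $\Lambda^2$ scales. The layer draws one uniformly at the start, and we condition on it until the last step. Set

$$H=\frac Tn,\qquad B=\Big\lfloor\frac{w\Delta^2}{1100\,\Lambda n}\Big\rfloor\le n,\qquad\kappa=\frac B{34\Lambda^2}.$$

If $B=0$, the layer always proposes the baseline. Otherwise it divides time into $H$ blocks of $n$ rounds and runs Search online. Let $a_1,\dots,a_k$ be the candidates of the current block.

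In every round the layer draws an independent variable $Z_t$. It equals $\star$ with probability $\frac12$ and is otherwise uniform on $[B]\times\{0,1\}$.

- If $Z_t=(i,1)$, and candidate $i$ exists and has not been dropped, the layer proposes $a_i$.
- If $Z_t=\star$ and $k\ge1$, it proposes the arm drawn by the exponential weights rule below.
- In all other cases it proposes $A'_t$.

*The tests.* For all $i\le B$ and all arms $a$, define

$$\hat g_t(i,a)=\frac{4B\xi_t}{w}\Big(x_t^{A'_t}\mathbf 1\{Z_t=(i,0)\}-x_t^a\,\mathbf 1\{Z_t=(i,1)\}\Big).$$

Candidate $i$ is dropped once the running sum of $\hat g_t(i,a_i)$ in the block falls below $-3\Lambda\Delta$. Declare $(b,i,a)$ positive if the running sum of $\hat g_t(i,a)$ in block $b$ never falls below $-3\Lambda\Delta$ and ends at $3\Delta/4$ or more. The layer observes these entries for its candidates. The whole table is a function of $(A'_t,\xi_t,Z_t)_{t\le T}$, so it is independent of the coins of Search.

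Given the past and $A'_t$, the variable $\hat g_t(i,a)$ has mean $g_t(a)$, second moment at most $8B/w$, and absolute value at most $4B/w$. By the inequality of Freedman (1975), a martingale started at zero, with increments bounded by $h$ and total conditional variance at most $v$, ever leaves $(-y,y)$ with probability at most $2\exp(-y^2/(2v+2hy/3))$. Take $y=\Delta/4$, $v=8Bn/w$ and $h=5B/w$. Then

$$\frac{y^2}{2v+2hy/3}\ge \frac{w\Delta^2}{272Bn}\ge4\Lambda.$$

There are at most $KT$ triples. So, with probability at least $1-T^{-2}$, all the running sums are within $\Delta/4$ of the corresponding true gains. Call this event $\mathcal A$.

Condition on the history at the start of a block, and let $\tau$ be the round in which candidate $i$ is dropped, or the last round of the block. By optional stopping, the expected gain from the rounds with $Z_t=(i,1)$ is

$$\frac1{4B}\,\mathbb E\sum_{t\le\tau}g_t(a_i)=\frac1{4B}\,\mathbb E\sum_{t\le\tau}\hat g_t(i,a_i)\ge-\frac{3\Lambda\Delta+4B/w}{4B}\ge-\frac{\Lambda\Delta}B.\tag{6}$$

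Here and in the next step, sums over $t$ run within the block.

*Exponential weights.* This rule restarts in each block. Its options are the baseline, numbered $0$, and all $k$ candidates, dropped or not. Write $\ell_t(i)$ for their losses. The prior is $\pi_i=1/(2T)$ for $i\ge1$ and $\pi_0=1-k/(2T)$. Put $\eta=8\Lambda/\Delta$ and $\nu=w/2$. In every round draw $i_t$ from

$$p_t(i)\propto\pi_i\exp\Big(-\eta\sum_{t'<t}\hat\ell_{t'}(i)\Big),\qquad\text{where}\quad\hat\ell_t(i)=\frac{\ell_t(i)\,\xi_t\,\mathbf 1\{Z_t=\star,\ i_t=i\}}{\nu p_t(i)+\eta}.$$

The usual potential argument, based on $\exp(-y)\le1-y+y^2/2$, gives for every $i$

$$\sum_t\langle p_t,\hat\ell_t\rangle\le\sum_t\hat\ell_t(i)+\frac{\ln(1/\pi_i)}\eta+\frac\eta2\sum_t\langle p_t,\hat\ell_t^{\,2}\rangle.$$

Direct computation gives $\mathbb E\langle p_t,\ell_t-\hat\ell_t\rangle\le\eta(k+1)/\nu$ and $\mathbb E\langle p_t,\hat\ell_t^{\,2}\rangle\le(k+1)/\nu$.

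Put $y=\eta\ell_t(i)/(\nu p_t(i))$. When option $i$ is observed, which has conditional probability $\nu p_t(i)$, we have $\eta\hat\ell_t(i)\le y/(1+y)\le\ln(1+y)$. So the conditional mean of $\exp(\eta\hat\ell_t(i))$ is at most $1+\eta\ell_t(i)$. It follows that

$$\Psi=\sum_i\pi_i\exp\Big(\eta\sum_t\big(\hat\ell_t(i)-\ell_t(i)\big)\Big)$$

satisfies $\mathbb E\ln\Psi\le\ln\mathbb E\Psi\le0$. Also $\sum_t(\hat\ell_t(i)-\ell_t(i))\le\eta^{-1}\ln(\Psi/\pi_i)$ for all $i$ at once. Combining these facts,

$$\mathbb E\sum_t\big(\ell_t(0)-\ell_t(i_t)\big)\ge\mathbb E\max_i\Big[\sum_t\big(\ell_t(0)-\ell_t(i)\big)-\frac{2\ln(1/\pi_i)}\eta\Big]-\frac{6\eta kn}w.\tag{7}$$

The penalty $2\eta^{-1}\ln(1/\pi_i)$ is at most $\Delta/4$ for $i\ge1$ and at most $k\Delta/(4B)$ for $i=0$. Moreover $6\eta n/w\le\Delta/(4B)$.

Call the block *successful* if some candidate has total gain at least $\Delta/2$ in it. The draw $i_t$ is used with probability $\frac12$. By (6) and (7), the conditional expected gain of the layer in the block is at least

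$$\frac\Delta8\,\mathbb P(\text{the block is successful})-\frac{2\Lambda\Delta k}B .$$

*Summing over blocks.* On $\mathcal A$, every closed block is successful or has received at least $B$ requests. The expected number of successful blocks is therefore at least $\mathbb EW-\mathbb EF/B-1/T$. By Lemma 5(a) and the choice of $\kappa$, the expected total gain is at least

$$\frac\Delta8\Big(\mathbb EW-\frac{17\Lambda}B\,\mathbb EF\Big)-1\ \ge\ \frac\Delta{16}\Big(\mathbb EW-\sqrt{KH/\kappa}\Big)-1.\tag{8}$$

*Comparison with $e$.* Let $e$ have $s\le\min\{T,G+1\}$ segments. In each segment $\sigma$ choose, with a fixed rule for ties, a dyadic interval $I_\sigma\subseteq\sigma$ on which the arm of $\sigma$ has the largest total gain $\Gamma_\sigma$. A segment is a disjoint union of at most $2\Lambda$ dyadic intervals, so

$$R'(e)\le2\Lambda\,\mathbb E\sum_\sigma\Gamma_\sigma^+.\tag{9}$$

Let $U=U_{n,\Delta}$ be the set of blocks $I_\sigma$ with $|I_\sigma|=n$ and $\Delta\le\Gamma_\sigma<2\Delta$. Give each of them the arm of its segment. A suffix of such a block is a disjoint union of at most $\Lambda$ dyadic intervals, so its gain is at most $2\Lambda\Delta$. Hence every prefix has gain at least $-2\Lambda\Delta$. On $\mathcal A$, all table entries for this block and arm are therefore positive.

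We apply Lemma 5(b) conditionally on $(A'_t,\xi_t,Z_t)_{t\le T}$, which determines the table, $U$ and $\mathcal A$. This gives

$$\mathbb EW\ge\mathbb E|U|-5\Lambda^{3/2}\sqrt{H(K+G)/\kappa}-2/T.$$

Since $B\ge1$, we have $B\ge w\Delta^2/(2200\Lambda n)$, and so $\Delta\sqrt{H/\kappa}\le C\Lambda^{3/2}\sqrt{T/w}$. By (8), the expected gain at this scale is at least

$$\frac\Delta{16}\,\mathbb E|U_{n,\Delta}|-C\Lambda^3\sqrt{T(K+G)/w}.\tag{10}$$

This bound also holds when $B=0$. In that case the gain is zero, $\Delta\le C\sqrt{\Lambda n/w}$, and $|U|\le\min\{s,T/n\}\le\sqrt{sT/n}$.

Finally, average (10) over the scales. The sets $U_{n,\Delta}$ do not depend on which scale was drawn. Every segment with $\Gamma_\sigma\ge1$ contributes to exactly one of them, so

$$\sum_{n,\Delta}\Delta\,|U_{n,\Delta}|\ge\frac12\Big(\sum_\sigma\Gamma_\sigma^+-s\Big).$$

The term $s\le\sqrt{T(G+1)}$ is absorbed in the error term of (10). The expected gain is thus at least $\mathbb E\sum_\sigma\Gamma_\sigma^+/(32\Lambda^2)$ minus that error, and (9) completes the proof. ■

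### 4.4 Stacking the layers

**Proof of Theorem 3.** Put $\alpha=1-1/L$ and $m=\lceil L\ln T\rceil$, so that $\alpha^m\le1/T$. Let $w_1,\dots,w_m$ be the probability vector with $w_j=w_m\alpha^{m-j}$. Then $w_m\le2/L$.

Run $m$ layers with independent internal randomness. Layer $j$ has parameter $w_j$, and its baseline is the proposal of layer $j-1$. The baseline of layer $1$ is arm $1$. In each round, after all proposals are made, draw an independent index $J_t$ with law $(w_j)$. Play the proposal of layer $J_t$ and show the loss to that layer only.

The losses are fixed, so the proposals of the layers below $j$ depend only on their own randomness and on earlier indices. The assumptions of Section 4.3 therefore hold for layer $j$ with $\xi_t=\mathbf 1\{J_t=j\}$.

Let $R_j$ be the regret of the proposals of layer $j$, and let $E=C\Lambda^3\sqrt{T(K+G_Q(e))}$. Iterating Lemma 6 gives

$$R_j\le\alpha^jT+E\sum_{i\le j}\frac{\alpha^{j-i}}{\sqrt{w_i}}.$$

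Since $w_j\alpha^{j-i}=w_i$,

$$\begin{aligned}
R(e)=\sum_jw_jR_j&\le m\,w_m\alpha^mT+E\sum_{i=1}^m(m-i+1)\sqrt{w_i}\\
&\le\frac{2m}L+\frac{E\sqrt{2/L}}{(1-\sqrt\alpha)^2}\\
&\le 2\Lambda+6L^{3/2}E .
\end{aligned}$$

As $L=64\Lambda^3$, this is the claimed bound. ■

### 4.5 From trees to guesses

The matrix $Q$ guesses the children of the root in an optimal tree of random depth and random branching.

**Lemma 7** *If $V(P)<T$, there is a stochastic matrix $Q$ with $G_Q(e)\le C\ln^2(2K)\,V(P)$ for all $e\in\mathcal E(P)$.*

**Proof.** We may assume $P>0$. Indeed, replacing $P=0$ by a positive number below every positive cost changes neither $\mathcal E(P)$ nor any $M_k$.

Fix $2\le k\le K$. Let $\beta_m(a)$ be the minimum, over $k$-trees of depth $m$ with root label $a$, of the largest cost of a branch. Then $\beta_0=0$, and

$$\beta_{m+1}(a)=\text{the $k$-th smallest of the numbers } d(a,a')+\beta_m(a'),\quad a'\in[K].$$

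Let $\mathcal S_m(a)$ be a set of $k$ arms giving the $k$ smallest values. The sequence $\beta_m(a)$ is nondecreasing in $m$. Relabeling the root and using the triangle inequality gives $\beta_m(a)\le d(a,a')+\beta_m(a')$. Since $M_k<T$, we have $\beta_{M_k+1}(a)>P$ for every $a$.

Put $\bar\beta_m=\min\{\beta_m,P\}$ and define

$$\begin{aligned}
Q_k(a,a')&=\frac1{kP}\sum_{m=0}^{M_k}\big(\bar\beta_{m+1}(a)-\bar\beta_m(a)\big)\mathbf 1\{a'\in\mathcal S_m(a)\},\\
\delta_k(a,a')&=\frac1P\sum_{m=0}^{M_k}\big(d(a,a')+\bar\beta_m(a')-\bar\beta_m(a)\big).
\end{aligned}$$

By telescoping, $Q_k$ is stochastic. Every summand of $\delta_k$ is nonnegative. If $a'\notin\mathcal S_m(a)$, the $m$-th summand is at least $\bar\beta_{m+1}(a)-\bar\beta_m(a)$. Hence

$$\delta_k(a,a')\ge1-kQ_k(a,a')\ge0.$$

Fix $e\in\mathcal E(P)$ and a subsequence of the arms of its segments. Call each consecutive pair $(a,a')$ in the subsequence a *step*. The distances of the steps sum to at most $P$, and the terms $\bar\beta_m$ telescope. So the values of $\delta_k$ sum to at most $2(M_k+1)$. Therefore

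$$\text{at most }4(M_k+1)\text{ steps have }Q_k(a,a')<\frac1{2k}.\tag{11}$$

The total number of steps is at most $M_2$. To see this, suppose that $e$ has $s$ segments. Choosing at each level whether to stay or to make the next move of $e$ gives a $2$-tree of depth $s-1$ whose branches cost at most $P$.

Let $\mathcal K$ consist of $K$ and the powers of two in $[2,K)$, and let $Q$ be the average of $Q_k$ over $k\in\mathcal K$. Assign each step to the least $k\in\mathcal K$ with $Q_k(a,a')\ge1/(2k)$. Such a $k$ exists because $Q_K$ is uniform. A step assigned to $k$ has $1/Q(a,a')\le2k|\mathcal K|$.

The steps assigned to $2$ contribute at most $4|\mathcal K|M_2\le2|\mathcal K|V(P)$ to the sum of $1/Q$. For $k>2$, let $k'\ge k/2$ be the predecessor of $k$ in $\mathcal K$. By (11) for $k'$, the steps assigned to $k$ contribute at most

$$16|\mathcal K|\,k'(M_{k'}+1)\le16|\mathcal K|\,V(P).$$

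Summing over $k$ gives $G_Q(e)\le16|\mathcal K|^2V(P)$. ■

**Proof of the upper bound in Theorem 1.** The bound is trivial for budgets with $V(P)\ge T$. Group the remaining budgets by the value of $\lfloor\log_2V(P)\rfloor$. There are at most $\log_2T$ groups. The sets $\mathcal E(P)$ are nested subsets of the finite set $[K]^T$, so each group has a budget with the largest set of experts. Apply Lemma 7 to these budgets and let $Q$ be the average of the resulting matrices. Then

$$G_Q(e)\le C\ln^3(KT)\,V(P)$$

whenever $V(P)<T$ and $e\in\mathcal E(P)$. Theorem 3 completes the proof. ■

**Proof of Corollary 2.** Every internal node of a $k$-tree has a child at distance at least $r_k$, so $M_k\le P/r_k$. Conversely, take $k$ arms in a ball of radius $r_k$. Label the root by the center and every set of siblings by these arms. This gives $M_k\ge\min\{T,\lfloor P/(2r_k)\rfloor\}$. Hence $\min\{T,V(P)\}$ and $\min\{T,K+\gamma P\}$ agree up to a universal constant, and Theorem 1 applies. ■

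## 5. Discussion

For experts that walk on a graph, an oblivious adversary can do no better, up to logarithmic factors, than to link independent bandit games. The regret is governed by how many arms the experts can reach per unit of budget. This can be far below the bound obtained by multiplying $K$ and $\ln N$. For a given budget our forecaster runs in time polynomial in $K$ and $T$.

The upper bound holds in expectation and uses obliviousness throughout. Its logarithmic factor is large, and we have not tried to reduce it. We do not know whether a constant suffices. The proof also uses the fact that the current arm of an expert tells us where it can go next. It remains open to characterize the regret for experts with a hidden state, such as those generated by finite automata.
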